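# Degree Bias Is Relative under Heterophily: The Optimal Node Classification Error at Every Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) tend to classify well-connected nodes most accurately. On heterophilic networks this degree bias can disappear, although block models predict that degree should help there too. We determine how the best achievable error depends on degree when labels form on the network according to a Potts model with any number of classes. Under homophily, the optimal error at a node of degree $k$ is $\exp(-\Theta(k))$ on every graph. Our main theorem shows that heterophily obeys a different law. Consider a random graph with large mean degree $d$ and heterogeneous, possibly power-law, degrees, in which any fixed positive fraction of the edges is unrecorded. The optimal error at degree $k$ is then $\exp(-\Theta(k/d))$ up to constant factors, uniformly in $k$ and $d$. The lower bound holds for all classifiers, and a one-layer GNN attains the upper bound. Thus a node's error becomes small only when its degree is large *compared with the degrees of other nodes*. We also prove that the lower bound fails for completely observed graphs, and we draw consequences for mitigating degree bias.

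## 1 Introduction

GNNs are used to label people, documents and products in networks, and their mistakes fall mostly on nodes with few links [21]. The cost is borne by newcomers and by those with small audiences. Whether a better model could remove this cost depends on how much of it is already present in the data.

Subramonian, Kang and Sun [20] surveyed the proposed explanations of degree bias. For linearized GNNs, they bounded a node's error through the homogeneity of its neighborhood and the collision probability of random walks started at it. They also observed that the bias is absent on two heterophilic networks, chameleon and squirrel. Their analysis leaves three questions open:

- How does error depend on degree itself?
- Can any classifier, linear or not, escape this dependence?
- Why would heterophily make additional neighbors useless, when a neighbor that reliably disagrees is as informative as one that reliably agrees?

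We answer these questions for labels drawn from a Markov random field on the graph. For a node of degree $k$ in a random network of mean degree $d$, we prove that the optimal error under heterophily satisfies

$$
e^{-K(1+k/d)}\ \le\ \text{optimal error}\ \le\ C\,e^{-k/(Kd)},
$$

where $C$ is the number of classes and $K$ depends on neither $k$ nor $d$ (Theorem 1). All nodes of degree $O(d)$ therefore have comparable errors, however large $d$ is. Under homophily, in contrast, the error decays exponentially in $k$ whatever the other degrees are (Proposition 1).

The difference comes from frustration. Every node can agree with all of its neighbors at once, but it is usually impossible for every node to disagree with all of them. We show that this limits the evidence carried by an edge to order $1/d$, and that the edges of every node carry that much.

## 2 Background and Related Work

Table 1 compares our results with the closest analyses of degree and error.

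**Table 1.** Results that relate a node's degree to its error.

| Work | Labels | Classifiers | Conclusion |
|---|---|---|---|
| [20] | Fixed, on a fixed graph | Linearized GNNs | Upper bound via collision probabilities |
| [12, 16] | Block-type models | Linear aggregation | Separation grows with degree, also under heterophily |
| [1, 2] | Sparse contextual block model | Local classifiers | Message-passing rules and their error at each depth |
| [11] | Degree-corrected block model | All | Error exponents proportional to degree parameters |
| This paper | Heterophilic Markov random field | All | Matching bounds with exponent of order $k/d$ |

In block models the labels come first and the edges are drawn afterwards, so the evidence per edge is a parameter of the model. Ghogho [12], for example, obtains the same gain from degree for purely homophilic and purely heterophilic two-class graphs, and explicitly sets aside labels that depend on the edges. Markov random fields are the standard model for such labels [15, 19]. In them, the evidence per edge has to be derived.

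Our heterophilic model is the antiferromagnetic Potts model on a sparse random graph. Its free energy was studied by Contucci et al. [7], and Panchenko [18] recently proved the Mézard–Parisi formula for it. At large mean degree the model lies beyond its condensation threshold [6], where it can no longer be replaced by a planted block model.

Maximum cuts are known to beat random cuts by an edge fraction of order $d^{-1/2}$ [8, 14]. Inserting this scale into a block-model formula suggests the exponent $k/d$. These results concern averages over the graph, however. They do not control exponentially rare errors at nodes of a given degree, and they do not bound what a classifier can infer from the whole network. To our knowledge, neither bound in Theorem 1 was known.

We borrow two techniques. Lemma 2 adapts the interpolation method [3, 7, 13]. Lemma 3 combines local optimality with a first-moment bound, as Gamarnik and Li [10] do for maximum cuts.

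## 3 Preliminaries

**Labels.** Let $G$ be a multigraph on $n$ nodes with edge multiplicities $A_{uv}$, and let $C\ge2$. The labels $Y\in[C]^n$ have the Potts law

$$
\mu_G(y)=\frac1{Z_G}\exp\Big(\beta\sum_{u<v}A_{uv}\mathbf 1\{y_u=y_v\}\Big).
$$

The model is *homophilic* if $\beta>0$ and *heterophilic* if $\beta<0$.

**Features.** As in [20], the features $X_u\sim\mathcal D_{Y_u}$ are independent given the graph and labels. We make two assumptions.

- **(F1)** The measures $\mathcal D_1,\dots,\mathcal D_C$ are linearly independent.
- **(F2)** There are $\eta>0$ and a probability measure $\mathcal D_*$ with $\mathcal D_c\ge\eta\mathcal D_*$ for all $c$.

Gaussians with distinct means and a common nonsingular covariance satisfy both. Semi-supervised learning is covered by letting $X_u$ reveal $Y_u$ with a fixed probability below one.

By (F1), there is a bounded map $\phi$ into $\mathbb R^C$ whose mean under $\mathcal D_c$ is the $c$-th basis vector. To construct it, take the vector of densities with respect to $\sum_c\mathcal D_c$ and multiply it by the inverse of their Gram matrix.

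**Classifiers.** Each edge is *hidden* independently with probability $\varepsilon\in[0,1)$. Degrees always refer to $G$, including its hidden edges. A classifier is any randomized map from the observed graph and all the features to a labeling. It may know all model parameters.

The classifier RW is a one-layer GNN with the random walk filter. It averages $\phi(X_j)$ over a node's observed neighbors. It predicts the largest coordinate if $\beta>0$ and the smallest if $\beta<0$.

**Random graphs.** Fix a positive random variable $\xi$ with mean one. Draw independent copies $\xi_1,\dots,\xi_n$, and then independent multiplicities

$$
A_{uv}\sim\operatorname{Poisson}(d\,\xi_u\xi_v/n),\qquad u<v .
$$

This is the Poisson form of the Chung–Lu model [5, 17]. We assume no higher moments of $\xi$, so every power-law exponent above two is allowed. Classifiers may also use the weights $\xi_u$.

For a uniformly random node $i$, define

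$$
\operatorname{err}_n(\mathcal M\mid k)=\mathbb P(\mathcal M\text{ misclassifies }i\mid\deg i=k),
\qquad
\operatorname{err}^*_n(k)=\inf_{\mathcal M}\operatorname{err}_n(\mathcal M\mid k).
$$

The positive constants $a$ (small), $K$ (large) and $d_0$ may change between occurrences. They depend only on $C$, $\beta$, $\varepsilon$, the feature laws and the law of $\xi$. **They never depend on $n$, $k$ or $d$.** Limits, $o(1)$ terms and "with high probability" (w.h.p.) refer to $n\to\infty$ with $k$ and $d$ fixed. The proofs are in Appendix A.

## 4 Test-Time Degree Bias

### 4.1 Homophilic Labels

We begin with a baseline, which follows quickly from the random-cluster representation [9].

**Proposition 1.** *Let $\beta>0$, and let $i$ have degree $k$ in any finite simple graph. Every classifier misclassifies $i$ with probability at least $\frac\eta2e^{-\beta k}$, and RW does so with probability at most $Ce^{-ak}$.*

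Under homophily, a node's own degree thus fixes the order of its error exponent. The graph may have short cycles, communities or hubs.

### 4.2 Heterophilic Labels

Our main result shows that reversing the sign of $\beta$ changes the relevant variable from $k$ to $k/d$.

**Theorem 1.** *Let $\beta<0$ and $0<\varepsilon<1$. There are constants $K$ and $d_0$ such that, for all $d\ge d_0$ and all $k\ge1$,*

$$
e^{-K(1+k/d)}\ \le\ \liminf_{n\to\infty}\operatorname{err}_n^*(k)\ \le\ \limsup_{n\to\infty}\operatorname{err}_n(\mathrm{RW}\mid k)\ \le\ C\,e^{-k/(Kd)} .
$$

In particular, along any sequence of pairs $(k,d)$ with $d\ge d_0$, the limiting optimal error tends to zero if and only if $k/d\to\infty$. The error has a plateau that extends to degrees of order $d$, followed by exponential decay. This gives a mechanism for flat error curves such as those reported in [20].

The theorem also bears on the hypotheses catalogued in [20]. Since it applies to the optimal classifier, the bias it describes needs neither hubs that dominate training (their H2) nor limited expressive power (H7). It supports the hypothesis that small neighborhoods lack information (H1), with the correction that "small" must be measured against the mean degree.

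## 5 Origins of Relative Degree Bias

### 5.1 Evidence from One Neighbor

The labels of a node's neighbors need not be conditionally independent, even though the graph is locally a tree. The next theorem shows that each neighbor nevertheless supplies fresh evidence.

**Theorem 2.** *Let $\beta<0$ and $d\ge d_0$. Condition a node $o$ to have degree $k$, and list its neighbors $j_1,\dots,j_k$ in random order. Let $B$ be the event that $Y_o=c$ and that $Y_{j_1},\dots,Y_{j_{k-1}}$ take any prescribed values. Then, for every $c'\ne c$,*

$$
\mathbb P(Y_{j_k}=c'\mid B)-\mathbb P(Y_{j_k}=c\mid B)\ \ge\ \frac a{\sqrt d}-o(1).
$$

The proof uses a triangle inequality for the effect of inserting an edge. This inequality transfers the average heterophily of the network to a single edge at $o$, under any conditioning on the other neighbors' labels.

In the language of [20], the one-hop prediction homogeneity has magnitude at least of order $d^{-1/2}$, and the one-hop collision probability is $1/k$. The square of the first scale divided by the second is the exponent in Theorem 1.

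### 5.2 Evidence from the Whole Graph

A classifier could try to do better by finding out which neighbors are the informative ones. The next theorem limits all such strategies.

**Theorem 3.** *Let $\beta<0$, $0<\varepsilon<1$, $d\ge d_0$ and $k\ge1$. Choose two distinct nodes at random and condition both to have degree $k$. Even a classifier that is told the labels of all other nodes misclassifies at least one of the two with probability at least $e^{-K(1+k/d)}-o(1)$.*

The proof has three steps.

1. The neighborhood of a degree-$k$ node is balanced across classes to within $O(\sqrt k+k/\sqrt d)$. We show this by comparing a hub with several ordinary nodes glued together.
2. The whole labeling carries only $O(n)$ bits, while there are about $\varepsilon dn/2$ hidden edges. The triangle inequality then shows that a neighbor's identity adds only $O(1/d)$ information to its label.
3. Hidden edges blur the remaining difference between the two neighborhoods, so the two labels can be confused.

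The proof uses (F2) but not (F1).

### 5.3 Completely Observed Graphs

The assumption $\varepsilon>0$ cannot be removed from the lower bound.

**Proposition 2.** *Let $\beta<0$ and $\varepsilon=0$. There is a classifier whose expected fraction of errors tends to zero as $n\to\infty$ and then $d\to\infty$.*

This classifier samples from $\mu_G$, and we do not claim that it is efficient. Its advantage is also fragile. By Theorem 1, hiding any fixed fraction of the edges keeps the optimal error bounded away from zero as $d\to\infty$.

For classifiers that see only the features of a node and its neighbors, the lower bound does hold at $\varepsilon=0$. To see this, fix $k$ and apply the lower bound with hiding probability $\varepsilon'=\eta/2$ and feature laws $(\mathcal D_c-\varepsilon'\mathcal D_*)/(1-\varepsilon')$. Pad the observed neighbors to $k$ with samples from $\mathcal D_*$, and replace the node's own feature by such a sample with probability $\varepsilon'$. This reproduces the classifier's original input.

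## 6 Implications for Addressing Degree Bias

Within our model, the results constrain mitigation strategies in four ways.

- **Augmentation cannot change the order of the exponent.** Synthetic edges and virtual neighbors computed from the observed data are part of a classifier, so the lower bounds apply to them.
- **Parity requires giving up accuracy at hubs.** Under heterophily, a classifier with equal errors at degrees $k\le d$ and $k'\gg d$ has error at least $e^{-2K}-o(1)$ at both. Yet $Ce^{-k'/(Kd)}$ is attainable at degree $k'$.
- **Growth of the whole network does not remove the error.** If all degrees are multiplied by a common factor and heterophilic labels form on the denser graph, the bounds in Theorem 1 are unchanged.
- **Audits should use relative degree.** A curve that is flat for $k=O(d)$ is consistent with an exponential advantage for the largest hubs.

## 7 Conclusion

We have determined the optimal classification error at every degree, up to constants in the exponent, for Potts labels under homophily on all graphs and under heterophily on incompletely observed random graphs. The exponent is of order $k$ in the first case and $k/d$ in the second. In both cases, one round of mean aggregation attains this order and no classifier improves on it. Appendix B discusses the scope of the results.

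# Appendix

## A Proofs

### A.1 Proposition 1

Reveal all labels except $Y_i$. By (F2), we may suppose that with probability $\eta$, independently of the labels, $X_i$ is drawn from $\mathcal D_*$. In that case the posterior probabilities of any two classes differ by a factor of at most $e^{\beta k}$. Every guess is then wrong with probability at least $e^{-\beta k}/2$.

For the upper bound, expand $e^{\beta\mathbf 1\{y_u=y_v\}}=1+(e^\beta-1)\mathbf 1\{y_u=y_v\}$ on the edges not incident to $i$. This couples the labels with a random partition of the other nodes into monochromatic clusters [9]. Given the partition and $Y_i=c$, the cluster labels are independent. A cluster containing $m$ neighbors of $i$ gives weight $e^{\beta m}$ to class $c$ and weight $1$ to each other class.

Fix $c'\neq c$, and let $L$ be the number of neighbors in class $c$ minus the number in class $c'$. Such a cluster contributes to $\mathbb Ee^{-\beta L/2}$ the factor

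$$
\frac{2e^{\beta m/2}+C-2}{e^{\beta m}+C-1}.
$$

This factor is below one for every $m\ge1$ and decays exponentially in $m$. It is therefore at most $e^{-\kappa m}$ for some $\kappa(\beta,C)>0$, which gives $\mathbb P(L\le\kappa k/\beta\mid Y_i=c)\le e^{-\kappa k/2}$.

Given labels with $L>\kappa k/\beta$, the sum of $(\phi_c-\phi_{c'})(X_j)$ over observed neighbors is a sum of $k$ independent bounded terms with total mean $(1-\varepsilon)L$. Hoeffding's inequality and a union bound over $c'$ finish the proof. ∎

### A.2 Lemmas on Heterophilic Labels

From now on, $b=-\beta>0$ and $\theta=1-e^{-b}$.

We call the one or two nodes conditioned to have degree $k$ *probes*. The graph $G_0$ on the remaining nodes, together with its weights, is the *bulk*. Brackets $\langle\cdot\rangle$ average a labeling $\tau$ over $\mu_{G_0}$ unless stated otherwise. With sums over bulk nodes, put

$$
W=\sum_u\xi_u,\qquad p_u=\xi_u/W,\qquad \pi_c(y)=\sum_up_u\mathbf 1\{y_u=c\}.
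$$

Then $W/n\to1$ in $L^1$ and $\mathbb E\max_u\xi_u=o(n)$.

Up to $o(1)$ in total variation, the conditioned graph is obtained by drawing an unconditioned bulk and joining each probe to $k$ independent samples from $p$, with the probe weights independent of all this. Indeed, the probes are nonadjacent w.h.p., and the degree conditions depend on the bulk only through $W/n$.

Changing the denominator $n$ in the edge rates by $O(1)$ also costs $o(1)$ in total variation, since it shifts the mean of the Poisson edge count, which is of order $n$, by $O(1)$. We may thus take the bulk to have $n$ nodes. The probes change the law of the bulk labels by a factor of at most $e^{2bk}$, so statements that hold w.h.p. without probes still hold with them.

For a graph $G$, a labeling $y$ and nodes $u,v$, define

$$
r_{uv}=\mu_G\big\{\tau:\mathbf 1\{\tau_u=\tau_v\}\ne\mathbf 1\{y_u=y_v\}\big\},\qquad
R_{uv}=\frac{\mu_{G+uv}(y)}{\mu_G(y)},\qquad \Delta_{uv}=|R_{uv}-1|,
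$$

with $R_{uu}=1$.

**Lemma 1.**

*(a) If $y_u=y_v$, then $R_{uv}=(1-\theta)/(1-\theta+\theta r_{uv})\le1$. Otherwise, $R_{uv}=1/(1-\theta r_{uv})\ge1$. In both cases $e^{-b}\le R_{uv}\le e^b$ and $\theta r_{uv}\le\Delta_{uv}\le\theta e^br_{uv}$.*

*(b) If $y_u=y_v$, then $|r_{uw}-r_{vw}|\le r_{uv}$ for every node $w$.*

*(c) Suppose that $G$ is formed by adding $A\sim\operatorname{Poisson}(\lambda)$ copies of $uv$ to an independent graph. Then $\mathbb E[A\mu_G(y)]=\lambda\,\mathbb E[\mu_G(y)R_{uv}]$.*

*Proof.* Part (a) follows from $Z_{G+uv}/Z_G=1-\theta\mu_G(\tau_u=\tau_v)$. For (b), the events defining $r_{uw}$ and $r_{vw}$ coincide on $\{\tau_u=\tau_v\}$, whose complement has probability $r_{uv}$. Part (c) is the identity $\mathbb E[Af(A)]=\lambda\mathbb Ef(A+1)$. ∎

**Lemma 2.** *For every class $c$, $\pi_c(Y)\to1/C$ in probability.*

*Proof.* Let $f_n=n^{-1}\mathbb E\log Z$ for the model on $n$ nodes, and write $Z(\Omega)$ for the partition function restricted to a set $\Omega$. One edge changes $\log Z(\Omega)$ by at most $b$.

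On a node set $V$ of total weight $W_V$, consider also the *normalized* model. It gives each ordered pair $(u,v)$, including $u=v$, a Poisson number of edges with mean $d\xi_u\xi_v/(2W_V)$. The two models can be coupled to differ in $o(|V|)$ edges in expectation. This holds because $W_V/|V|$ and $\sum_{u\ne v}\xi_u\xi_v/|V|^2$ tend to one in $L^1$, and $\mathbb E\max_u\xi_u=o(|V|)$.

Split $n$ nodes into blocks $V_i$ of size $m$ and weight $W_i$. Leftover nodes affect $nf_n$ by an amount that stays bounded as $n\to\infty$, so we assume that $m$ divides $n$. Condition on the weights. Choose a nonempty set $\Omega_i$ of labelings of each block, and let $\Omega=\prod_i\Omega_i$.

Interpolate the edge rates linearly, from the disjoint normalized models on the blocks at $s=0$ to the normalized model on all nodes at $s=1$. Let $F(s)$ be the expectation of $\log Z(\Omega)$, and let $\langle\cdot\rangle_s$ be the restricted Gibbs average. Adding the edge $uv$ changes $\log Z(\Omega)$ by $-\sum_{r\ge1}\frac{\theta^r}r\langle\mathbf 1\{\tau_u=\tau_v\}\rangle_s^r$.

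For $r$ independent Gibbs samples, let $\pi^{r}$ be the law of $(\tau^1_u,\dots,\tau^r_u)$ when $u\sim p$. Let $\pi^{i,r}$ be the same law given $u\in V_i$. Since $W\pi^r=\sum_iW_i\pi^{i,r}$,

$$
F'(s)=\frac d2\sum_{r\ge1}\frac{\theta^r}r\,\mathbb E\Big\langle\sum_iW_i\|\pi^{i,r}-\pi^r\|_2^2\Big\rangle_s
\ \ge\ \frac{d\theta}2\min_{\tau\in\Omega}\sum_iW_i\|\pi^{i,1}-\pi^1\|_2^2 .\tag{1}
$$

Without restrictions, (1) gives $\liminf_nf_n\ge f_m-o_m(1)$, where $o_m(1)$ vanishes as $m\to\infty$. Hence $f_n$ has a limit $f$.

Fix $x\in(0,1)$ and set $\gamma=d\theta x^2/16$. In the model on $m$ nodes, let $\Omega^+=\{\pi_1-\pi_2\ge x\}$. Call its weight vector *bad* if the total weight is at least $m/2$ and

$$
\mathbb E[\log Z(\Omega^+)\mid\xi]\ge\mathbb E[\log Z\mid\xi]-\gamma m.
$$

Let $\rho_m$ be the probability of this event.

Pair up the bad blocks. In each pair, restrict one block to $\Omega^+$ and the other to its image under the exchange of classes 1 and 2. Leave all other blocks unrestricted. Each pair contributes at least $mx^2/2$ to the last sum in (1). It therefore gains at least $4\gamma m$ along the interpolation, while its restrictions cost at most $2\gamma m$. It follows that $f\ge f_m+\gamma\rho_m-o_m(1)$, so $\rho_m\to0$.

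Given weights of total at most $2m$, the Poisson Poincaré inequality bounds the variances of $\log Z$ and $\log Z(\Omega^+)$ by $O(m)$. Thus $Z(\Omega^+)/Z\le e^{-\gamma m/2}$ with probability tending to one. The same holds for every $x$ and every ordered pair of classes. ∎

Let $N_c(u)$ count the bulk edges from $u$ to class $c$, and put $e_{cc'}=\sum_{u:Y_u=c}N_{c'}(u)$.

**Lemma 3.** *For $d\ge d_0$, w.h.p.:*

*(a) $\sum_ce_{cc}\ge dn/C-Kn\sqrt d$;*

*(b) $e_{cc'}-e_{cc}\ge an\sqrt d$ for all $c\ne c'$.*

*Proof.* (a) For typical weights and any fixed labeling, the number of monochromatic edges is Poisson with mean between $(1-o(1))dn/(2C)$ and $dn$. It falls $n\sqrt{2d\log(2C)}$ below its mean with probability at most $(2C)^{-n}$. Take a union bound over labelings.

(b) We first show that the labels are nearly locally optimal. Let $U_u=N_{Y_u}(u)-\min_cN_c(u)$. Given the graph and the other labels, $Y_u$ equals $c$ with probability at most $e^{-b(N_c(u)-\min_{c'}N_{c'}(u))}$. The first two conditional moments of $U_u$ are therefore at most $K$.

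Given the graph, the variables $U_u-\mathbb E[U_u\mid G_0,Y_{-u}]$ are orthogonal for distinct nonadjacent nodes. Their sum thus has conditional variance at most $K(n+|E|)$, where $|E|$ is the number of edges. Hence $\sum_uU_u\le Kn$ w.h.p.

Next we show that no balanced labeling has a class consisting almost entirely of near-ties. Choose $\xi^*$ so that, w.h.p., the nodes with weights outside $[1/(8C),\xi^*]$ have total weight at most $n/(4C)$. Fix such weights, and fix a labeling in which every class has weight at least $n/(2C)$. Class $c$ then contains at least $\gamma n$ nodes of weight at least $1/(8C)$, where $\gamma=1/(4C\xi^*)$.

Condition on the edges inside class $c$. For these nodes, the counts $N_{c'}(u)$ are independent Poisson variables with means at least $d/(16C^2)$. Their point probabilities are at most $4C/\sqrt d$. If $\alpha\sqrt d\ge1$, then

$$
\mathbb P\big(|N_{c'}(u)-N_c(u)|\le\alpha\sqrt d\big)\le12C\alpha .
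$$

For a small constant $\alpha$, the probability that this happens for at least half of these nodes is at most $2^n(12C\alpha)^{\gamma n/2}\le(2C)^{-n}$. A union bound over labelings, together with Lemma 2, gives w.h.p.

$$
e_{cc'}-e_{cc}\ \ge\sum_{u:Y_u=c}\big(|N_{c'}(u)-N_c(u)|-2U_u\big)\ \ge\ \tfrac12\alpha\gamma n\sqrt d-2Kn .
$$

This proves (b) for $d\ge d_0$. ∎

### A.3 Theorem 2

Let $\mathbb P^-$ and $\mathbb E^-$ refer to the model in which $o$ has only its first $k-1$ edges. Evaluate $R$ and $\Delta$ in that graph at $y=Y$. By the definition of $R$, for every class $c''$,

$$
\mathbb P(B,\,Y_{j_k}=c'')=\mathbb E^-\Big[\mathbf 1_B\sum_{v:Y_v=c''}p_vR_{ov}\Big].\tag{2}
$$

Put $\Gamma=\sum_{v:Y_v\in\{c,c'\}}p_v\Delta_{ov}$. Lemmas 1(a) and 2 give

$$
\mathbb P(B,\,Y_{j_k}=c')-\mathbb P(B,\,Y_{j_k}=c)=\mathbb E^-[\mathbf 1_B\Gamma]+o(1).\tag{3}
$$

We bound the right side conditionally on the weights, with error terms understood in probability. The event $B$ is determined by the labels and the probe's endpoints. We can therefore apply Lemma 1(c) to each bulk pair and sum over the labelings in $B$. With Lemma 2, this yields

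$$
\mathbb E^-[\mathbf 1_B(e_{cc'}-e_{cc})]
=dn\,\mathbb E^-\Big[\mathbf 1_B\sum_{u:Y_u=c}\ \sum_{v:Y_v\in\{c,c'\}}p_up_v\Delta_{uv}\Big]+o(n).\tag{4}
$$

The left side of (4) is at least $an\sqrt d\,\mathbb P^-(B)-o(n)$ by Lemma 3(b). The exceptional event contributes $o(n)$ because the number of edges has conditional second moment $O(n^2)$.

On $B$, every $u$ in the double sum has $Y_u=Y_o$. Lemma 1(a,b) gives $\Delta_{uv}\le e^b(\Delta_{ou}+\Delta_{ov})$, so the double sum is at most $2e^b\Gamma$. Consequently,

$$
\mathbb E^-[\mathbf 1_B\Gamma]\ge\frac{a}{2e^b\sqrt d}\,\mathbb P^-(B)-o(1).
$$

Both main terms are bounded, so we may average over the weights. Equation (2) implies $\mathbb P(B)\le e^b\mathbb P^-(B)$, and Lemma 2 implies $\mathbb P(B)\ge C^{-k}e^{-bk}-o(1)$. Dividing (3) by $\mathbb P(B)$ finishes the proof. ∎

### A.4 Theorem 3

Set

$$
t=\sqrt k+k/\sqrt d,\qquad\text{so that}\qquad 1+k/d\le t^2/k\le2(1+k/d).
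$$

Let $\zeta_j(\tau)=\mathbf 1\{\tau_j=1\}-\pi_1(\tau)$. For a given bulk, define

$$
\Psi(\ell,\lambda)=\mathbb E_{j_1,\dots,j_\ell\sim p}\log\Big\langle\exp\Big(\lambda\sum_{h\le\ell}\zeta_{j_h}\Big)\Big\rangle .
$$

For each $\tau$, $\zeta_j(\tau)$ has mean zero over $j\sim p$. By Jensen's inequality, $\Psi$ is nonnegative and nondecreasing in $\ell$. It is also convex in $\lambda$, with $\Psi(\ell,0)=0$.

**Lemma 4.** *For each $\lambda\in\mathbb R$ there is a constant $K_\lambda$ such that $\limsup_n\mathbb E\Psi(k,\lambda)\le K_\lambda t$ for all $k\ge1$ and $d\ge d_0$.*

*Proof.* **Step 1: gluing ordinary nodes.** Add $m$ nodes with fresh weights and the usual edge rates to the bulk, and call the result $G^+$. Let $U$ count the monochromatic edges that touch a new node. Then $C^mZ_{G_0}/Z_{G^+}$ is the mean of $e^{bU}$ under $\mu_{G^+}$.

Exchangeability of the nodes and Lemma 3(a) give $\mathbb EU\ge m(d/C-K\sqrt d)-o(1)$. By Jensen's inequality,

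$$
\mathbb E\log(Z_{G^+}/Z_{G_0})\le-bmd/C+Km\sqrt d+o(1).
$$

For a lower bound, force all new nodes into class 1. Let $D$ be the number of edges between them and the bulk. It is uniformly integrable with mean $md$, and the bulk endpoints of these edges are independent samples from $p$. The expected number of edges among the new nodes is $o(1)$. By Lemma 2,

$$
\mathbb E\log(Z_{G^+}/Z_{G_0})\ge-bmd/C+\mathbb E\Psi(D,-b)-o(1).
$$

With probability at least $1/2$, at least half of the new weights reach the median of $\xi$. By Chebyshev's inequality, $\mathbb P(D\ge amd\mid G_0)\ge1/4$ whenever $W\ge n/2$ and $d\ge d_0$. Taking $m=\lceil\ell/(ad)\rceil$ and using monotonicity, we obtain

$$
\limsup_n\mathbb E\Psi(\ell,-b)\le K\ell/\sqrt d\qquad\text{for all }\ell\ge d.\tag{5}
$$

**Step 2: trading one strong edge for many weak ones.** We claim that there is $L=L(\lambda,b)$ such that, for every probability measure $\nu$ on labelings and every integer $M\ge L^2/b^2$,

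$$
\mathbb E_j\log\nu\big[e^{\lambda\zeta_j}\big]\le\mathbb E_{j_1,\dots,j_M}\log\nu\Big[\exp\Big(-\frac L{\sqrt M}\sum_{h\le M}\zeta_{j_h}\Big)\Big].\tag{6}
$$

Neither side changes if we replace $\zeta_j$ by $\bar\zeta_j=\zeta_j-\nu[\zeta_j]$. Put $s(\tau)=\mathbb E_j\bar\zeta_j(\tau)^2\le4$ and $v=\nu[s]$. By Taylor's theorem, the left side of (6) is at most $\lambda^2e^{2|\lambda|}v$.

Let $H=-LM^{-1/2}\sum_h\bar\zeta_{j_h}$, let $\psi(x)=\min(x^2,|x|)$, and put $z=\nu[\psi(H)]$. We have $\nu[H]=0$ and $e^x-1-x\ge\psi(x)/3$. Therefore

$$
\nu[e^H]\ge1+z/3
\qquad\text{and}\qquad
\nu[e^H]\ge\nu[e^{H_+}]-1\ge e^{z/2}-1 .
$$

Together these give $\log\nu[e^H]\ge az$.

For fixed $\tau$, $H$ is a sum of independent centered terms bounded by $2b$, with variance $\sigma^2=L^2s(\tau)$. Thus $\mathbb EH^4\le3\sigma^4+4b^2\sigma^2$, and so $\mathbb E|H|^3\le\sigma^2(2\sigma+2b)$. By the Cauchy–Schwarz inequality,

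$$
\mathbb E\psi(H)\ge\frac{\sigma^4}{\mathbb E(H^2+|H|^3)}\ge\frac{L^2s(\tau)}{1+2b+4L}.
$$

The right side of (6) is therefore at least $aL^2v/(1+2b+4L)$. A large $L$ proves the claim.

**Step 3: conclusion.** Take $M=\lceil\max(d/k,L^2/b^2)\rceil$. Apply (6) to the $k$ summands in $\Psi(k,\lambda)$ one at a time, with $\nu$ the Gibbs measure tilted by all the other summands. Convexity then gives

$$
\Psi(k,\lambda)\le\Psi\big(Mk,-L/\sqrt M\big)\le\frac L{b\sqrt M}\,\Psi(Mk,-b).
$$

By (5), the expectation of the right side is at most $K(L/b)\sqrt M\,k/\sqrt d+o(1)\le K_\lambda t+o(1)$. ∎

Now take two probes $o$ and $o'$. For a bulk labeling, let $S_c$ be the number of edges from $o$ to class $c$, minus $k/C$. Define $S_c'$ likewise for $o'$, and put $T=\max_c\max(|S_c|,|S'_c|)$.

**Lemma 5.** *For $d\ge d_0$, $\liminf_n\mathbb P(Y_o\ne Y_{o'},\ T\le Kt)\ge e^{-Kt^2/k}$.*

*Proof.* Let $k_0$ be a large constant. If $k<k_0$, then $T\le k_0$ and $\mathbb P(Y_o\ne Y_{o'})\ge e^{-bk_0}/2$, which suffices. Assume $k\ge k_0$.

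Given the graph, the probability of probe labels $(c,c')$ is proportional to

$$
Z_{cc'}=\big\langle e^{-b(S_c+S'_{c'})}\big\rangle .
$$

Let $\nu_{cc'}$ be the law of the bulk labels given these probe labels. Class symmetry gives $\langle S_c\rangle=\langle S'_c\rangle=0$, so $Z_{cc'}\ge1$.

**The neighborhoods are nearly balanced.** Put $\Lambda=\log\langle e^{(2b+1)T}\rangle$. It is at most $\log(4C)$ plus the sum of the $4C$ nonnegative terms $\log\langle e^{\pm(2b+1)S_c}\rangle$ and $\log\langle e^{\pm(2b+1)S'_c}\rangle$. Lemmas 2 and 4 give $\mathbb E\Lambda\le K_0t$ for large $n$.

Call the bulk *good* if $\mathbb E[\Lambda\mid G_0]\le2K_0t$. This has probability at least $1/2$. We condition on a good bulk for the rest of the proof.

Changing one of the $2k$ endpoints changes $\Lambda$ by at most $2b+1$. McDiarmid's inequality gives $\mathbb P(\Lambda>x/2)\le e^{-ax^2/k}$ for $x\ge8K_0t$. Moreover, $\nu_{cc'}(T>x)\le e^{\Lambda-x}$, and $T\le k$ always. Hence

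$$
\mathbb E\max_{c,c'}\nu_{cc'}(T>x)\le2e^{-ax^2/k}\qquad\text{for }x\ge8K_0t.\tag{7}
$$

**The probes can disagree.** Choose $x_1=K_1t$, with $K_1\ge\max(1,8K_0)$, so that the right side of (7) is at most $1/2$. Sample the endpoints and then $\tau\sim\nu_{11}$. The measure $\nu_{11}$ depends only on the multiset of all $2k$ endpoints. Given this multiset and $\tau$, the endpoints of $o'$ therefore form a uniformly random half of it.

With probability at least $1/2$, the number of endpoints in each class is within $2x_1$ of $2k/C$. In that case the class counts at $o'$ are multivariate hypergeometric, and $S_1'-S_2'$ has conditional mean at least $-2x_1$.

Shift the mean count vector by $2x_1$ in coordinate 1 and by $-2x_1$ in coordinate 2. At least $ak^{(C-1)/2}$ count vectors lie within sup-distance $x_1/2$ of the shifted vector, and all of them satisfy $S'_1-S'_2\ge x_1$. By Stirling's formula, each has probability at least $ak^{-(C-1)/2}e^{-Kx_1^2/k}$. Here we use that

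$$
x_1/k=K_1(k^{-1/2}+d^{-1/2})
$$

is as small as we wish when $k_0$ and $d_0$ are large. It follows that $\mathbb E\,\nu_{11}(S_1'-S_2'\ge x_1)\ge e^{-Kx_1^2/k}$.

On the other hand, $Z_{12}/Z_{11}=\nu_{11}[e^{b(S'_1-S'_2)}]$. If $Z_{12}\le Z_{11}$, Markov's inequality gives $\nu_{11}(S_1'-S_2'\ge x_1)\le e^{-bx_1}$. Since $x_1$ is large and $x_1/k$ is small,

$$
\mathbb P(Z_{12}>Z_{11})\ge e^{-Kx_1^2/k}-e^{-bx_1}\ge\tfrac12e^{-Kx_1^2/k}.
$$

When $Z_{12}>Z_{11}$, class symmetry shows that the probes disagree with probability at least $1/2$. Thus $\mathbb P(Y_o\ne Y_{o'})\ge e^{-Kt^2/k}$. By (7), we can choose a constant $K_2$ so that $\mathbb P(T>K_2t)$ is less than half of this bound. ∎

Write $\mathbb E_{\rm hid}$ for the prior expectation over the hidden bulk edges. Their multiplicities are independent Poisson variables with means $\lambda_{uv}=\varepsilon d\xi_u\xi_v/n$, and they are independent of the observed edges given the weights.

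Call a choice of weights, observed bulk graph and bulk labeling $y^0$ *typical* if every class has weight at least $n/(2C)$ and $\mathbb E_{\rm hid}\mu_{G_0}(y^0)\ge(2C)^{-n}$. Without probes, the labelings that violate the second condition have total probability at most $2^{-n}$. By Lemma 2, the data are therefore typical w.h.p.

Fix typical data and any probe labels, and call the full labeling $y$. For a list $J$ of the $2k$ probe endpoints, put $q(J)=\mathbb E_{\rm hid}\mu_G(y)$. For a pattern $s\in[C]^{2k}$, let $P_s$ be the law under which the endpoints are independent and $j_h$ is drawn from $p$ conditioned on class $s_h$. By Bayes' rule, the posterior law of $J$ given the data, $y$ and the pattern has density $q/P_s[q]$ with respect to $P_s$.

**Lemma 6.** *For large $n$, all typical data, all probe labels and all patterns $s$,*

$$
P_s\big(q/P_s[q]\ge e^{-K(1+k/d)}\big)\ge3/4.
$$

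*Proof.* Fix all endpoints but one, which belongs to $o$, say. Let $G$ be the graph without that edge, and put

$$
q_0=\mathbb E_{\rm hid}\mu_G(y)\ge C^{-2}e^{-2bk}(2C)^{-n}.
$$

Let $\nu$ be the law on hidden bulk edges with density $\mu_G(y)/q_0$ relative to the prior. Since $\mu_G(y)\le1$, its relative entropy from the prior is at most $\log(1/q_0)\le Kn$.

By Lemma 1(c), the hidden multiplicity of $uv$ has mean $\lambda_{uv}\nu[R_{uv}]$ under $\nu$. Relative entropy from a product measure is at least the sum of the marginal relative entropies. A law with mean $\lambda x$ has relative entropy at least $\lambda(x\log x-x+1)$ from $\operatorname{Poisson}(\lambda)$, and this is at least $\lambda(1-x)^2/2$ when $x\le1$. Lemma 1(a) now gives

$$
\frac{\theta^2}2\sum_{u<v:\,y_u=y_v}\lambda_{uv}\,\nu[r_{uv}]^2\le Kn .
$$

Consequently, if $u$ and $v$ are independent samples from $p$ conditioned on one class, then

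$$
\mathbb E_{u,v}\,\nu[r_{uv}]^2\le K/d.\tag{8}
$$

Choosing $u$ as the missing endpoint gives $q=q_0\nu[R_{ou}]$. By Lemma 1(a,b), replacing $u$ by a node $v$ of the same class changes $\log q$ by at most $\min(b,K\nu[r_{uv}])$. By (8), $F=\log q$ has variance at most $K/d$ in each coordinate, for every value of the other coordinates.

The $2k$ increments of the Doob martingale of $F$ under $P_s$ are thus bounded by $b$ and have conditional variances at most $K/d$. Using $e^x\le1+x+e^bx^2/2$ for $|x|\le b$, we obtain

$$
\operatorname{Var}F\le Kk/d,\qquad \log P_s[e^F]\le P_s[F]+Kk/d .
$$

Chebyshev's inequality finishes the proof. ∎

Define the *overlap* of two laws as one minus their total variation distance.

**Lemma 7.** *Take two count vectors with sum $k$ whose entries are within $x$ of $k/C$. For each, draw a uniform word in $[C]^k$ with those counts, and erase each letter independently with probability $\varepsilon$. The two resulting laws have overlap at least $e^{-K(1+x^2/k)}$.*

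*Proof.* The surviving counts are independent binomial variables. Given them, the erased word is uniform under both laws. It therefore suffices to bound the overlap of $\operatorname{Bin}(N,1-\varepsilon)$ and $\operatorname{Bin}(N+D,1-\varepsilon)$ for one class, where $0\le D\le2x$.

Their likelihood ratio at $m$ is $\prod_{i=1}^D\frac{N-m+i}{\varepsilon(N+i)}$. By Jensen's inequality, the relative entropy of the first law from the second is at most

$$
\sum_{i=1}^D\log\frac{\varepsilon N+i}{\varepsilon(N+i)}\le\frac{D^2}{\varepsilon(N+D)}\le\frac{Kx^2}k .
$$

For the last step, use $N\ge k/(2C)$ if $x\le k/(2C)$, and $D^2/(N+D)\le k$ otherwise. The Bretagnolle–Huber inequality [4] states that the overlap is at least $\frac12e^{-\mathrm{KL}}$, where $\mathrm{KL}$ is this relative entropy. ∎

*Proof of Theorem 3.* Give the classifier the following information:

- the identities of the probes, the weights, the observed bulk graph and all bulk labels;
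- the *unordered* pair of probe profiles, where a profile consists of a probe's label and the class counts of all its $k$ neighbors.

By symmetry, the two assignments of profiles to probes are equally likely given this information. The bulk features add nothing. The remaining evidence consists of the two probe features and the observed entries of $J$, whose positions we also reveal.

By Lemma 5, with probability at least $e^{-Kt^2/k}-o(1)$, the data are typical, the probe labels differ, and $T\le Kt$. This event is determined by the information listed above. On it, we bound the overlap between the laws of the evidence under the two assignments.

Under either assignment, the patterns of the two probes are independent uniform words with the prescribed counts. By Lemma 7, we can couple the assignments so that, with probability at least $e^{-Kt^2/k}$, the same positions are observed and the patterns $s$ and $\tilde s$ agree at these positions.

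Given such patterns, couple $P_s$ and $P_{\tilde s}$ so that the observed endpoints coincide. By Lemma 6, with probability at least $1/2$ both posterior densities are at least $e^{-K(1+k/d)}$. The two posterior laws of the observed endpoints therefore dominate a common measure of mass $\frac12e^{-K(1+k/d)}$.

By (F2), the probe features reduce the overlap by at most a factor $\eta^2$. The total overlap is thus at least $e^{-K(1+k/d)}$. Every test between two equally likely hypotheses errs with probability at least half their overlap, and labeling both probes correctly would identify the assignment. This proves the theorem. ∎

### A.5 Theorem 1

**Lower bound.** Fix any sequence of classifiers. Let $n_k$ be the number of nodes of degree $k$, and let $m_k$ be the number of these that are misclassified. Then $\operatorname{err}_n(\mathcal M\mid k)=\mathbb Em_k/\mathbb En_k$.

The degrees of two given nodes are asymptotically independent, so $n_k/n$ converges in probability to $\mathbb E[e^{-d\xi}(d\xi)^k/k!]>0$. Each of the two nodes in Theorem 3 is therefore misclassified with probability

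$$
\frac{\mathbb E[m_k(n_k-1)]}{\mathbb E[n_k(n_k-1)]}=\operatorname{err}_n(\mathcal M\mid k)+o(1).
$$

Theorem 3 and a union bound give the claim.

**Upper bound.** Condition on $Y_o=c$ and fix $c'\ne c$. The $k$ endpoints are distinct w.h.p., so at a cost of $o(1)$ we may treat their features as independent given their labels. Let $Q_h=(\phi_{c'}-\phi_c)(X_{j_h})$ if the $h$-th edge is observed, and $Q_h=0$ otherwise.

By exchangeability, Theorem 2 applies at every position $h$. Averaging over the labels at later positions gives, for large $n$,

$$
\mathbb E[Q_h\mid Y_o=c,\ Q_1,\dots,Q_{h-1}]\ge(1-\varepsilon)a/\sqrt d .
$$

The $Q_h$ are bounded by a constant, so Azuma's inequality yields $\mathbb P(\sum_hQ_h\le0\mid Y_o=c)\le e^{-k/(Kd)}$. RW is correct whenever this sum is positive for every $c'\ne c$. A union bound finishes the proof. ∎

### A.6 Proposition 2

There are no probes here. Sample $\tau\sim\mu_G$ independently of $(X,Y)$ given $G$. Assign to each class of $\tau$ the label $c$ that maximizes the sum of $p_u\phi_c(X_u)$ over that class. Since $\sum_up_u^2\to0$, this is a weighted plurality label up to an $o(1)$ error.

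Suppose that a class of $\tau$ has $p$-mass $m$, of which $m_c$ has true label $c$. Its plurality error is $m-\max_cm_c\le(m^2-\sum_cm_c^2)/m$, and $m=1/C+o(1)$ by Lemma 2. Exchanging the roles of $Y$ and $\tau$, we see that the expected $p$-mass of errors is at most

$$
C\,\mathbb E\sum_{u,v}p_up_v\mathbf 1\{Y_u=Y_v\}\,r_{uv}+o(1).
$$

As in (4), Lemmas 1(c) and 2 give

$$
\mathbb E\sum_ce_{cc}=dn\Big(\frac1C-\mathbb E\sum_{u,v}p_up_v\mathbf 1\{Y_u=Y_v\}\Delta_{uv}\Big)+o(n).
$$

By Lemmas 1(a) and 3(a), the expected $p$-mass of errors is at most $K/\sqrt d+o(1)$. For every $x>0$, the expected fraction of errors is then at most $\mathbb P(\xi<x)+K/(x\sqrt d)+o(1)$. Take $x=d^{-1/4}$. ∎

## B Limitations and Future Directions

**Theoretical analysis.** Theorem 1 determines the order of the exponent but not its leading constant. It requires $d\ge d_0$ and takes $n\to\infty$ first. The constant in the lower bound deteriorates as $\varepsilon\to0$, as Proposition 2 shows it must. For completely observed graphs, we have proved the lower bound only for one-hop classifiers. Whether it extends to GNNs of every fixed depth remains open.

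**Model.** We treat interactions that are symmetric across classes. The heterophilic law depends on the graph being frustrated. On a bipartite graph with two classes, flipping the labels on one side turns heterophily into homophily, and the optimal exponent is again of order $k$. Identifying the right scale between these cases is a natural next problem.

**Training and data.** The upper bounds use a fixed encoder $\phi$, and we do not analyze how it is learned. We report no experiments and do not claim that any benchmark follows a Potts model. The results do make a testable prediction: when heterophilic labels form on an unstructured network, the degree at which the error begins to fall should grow in proportion to the mean degree.
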